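# Critical population size for constraint breeding without mutation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the constraint-breeding learner of Moreton (2019), a Harmonic Grammar weight is a number of copies of a constraint. The convergence proof treats these numbers as real, and its error bound is logarithmic in the number $n$ of constraints. This paper determines how large the population must be when copies are indivisible. We assume no mutation, equal initial weights, independently sampled data, and at most two offspring per copy.

For graded constraint scores and fixed $0\le\gamma<A<1$, the worst-case population needed to reach margin $\gamma$ on data of margin $A$ is $n^{\lambda^*+o(1)}$, with an explicit exponent $\lambda^*(A,\gamma)$. When $A\le1/3$, merely preferring every winner to its loser has exponent $(1+A)/(2A)$. The lower bound holds for every method of population control that treats all copies alike. It is attained by a population of fixed size with suitable learning parameters. For fixed-size populations we also show that learning a strict ranking of $n$ binary constraints takes $2^{2^{\Theta(n)}}$ copies in the worst case.

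## 1 Introduction

This paper asks how far the convergence guarantee for Winnow-MaxEnt (Moreton, 2019) extends to the population that is meant to implement it. In that model, developed further by Moreton (2020), each constraint is present in many copies, and the copies that would have prevented an error leave more offspring. The expected change in their numbers is a version of the Winnow update (Littlestone, 1988). With real-valued weights, the relative harmony gap on error trials comes, on average, within any $\theta>0$ of the best attainable margin $A$. The number of errors this takes is logarithmic in the number of constraints.

A real-valued weight can recover from any number of demotions, but a constraint that has lost its last copy cannot. A constraint needed for one part of the data may therefore die out while the learner is occupied with another part. We find the exact power of $n$ at which this stops being fatal for a learner without mutation. For small $\theta$, a margin of $A-\theta$ costs a population of
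$$n^{(1+A)(1-A+\theta)/(2\theta)+o(1)}$$
in the worst case. This is so even though the hard examples have solutions consisting of a bounded number of copies.

Loss of useful variants is a familiar reason for enlarging the population of a genetic algorithm (Harik et al., 1999). For finite populations that imitate multiplicative weights, Celis et al. (2017) obtain average regret $O(\theta)$ from $n^{O(1/\theta^2)}$ individuals, using stationary rewards and random exploration. Lazarsfeld and Alistarh (2023) dispense with exploration. Their guarantee for adversarial rewards lasts $O(\log N)$ rounds in a population of size $N$, which again calls for $N=n^{O(1/\theta^2)}$, and they show that regret can become linear after roughly $\sqrt N$ rounds.

The closest lower bound is that of Schlisselberg et al. (2025). They show that $T$ multiplicative updates at rate $\eta$ can be derailed by approximation errors of size $e^{-\Theta(\eta T)}$, which trap a weight near zero. With the usual tuning this suggests an exponent of order $1/\theta$. In their example, however, both the losses and the approximation errors are adversarial, and they prove that the fragility disappears on the simplex when losses are i.i.d. Here the data are i.i.d. and separable, and the rounding is unbiased. The learner makes its own updates non-stationary by responding only to errors.

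The model (§2) and the critical exponent (§3) are defined first. The lower bound (§4) is then matched by an upper bound (§5). A second example shows that, when the margin is not held fixed, binary constraints can force a doubly exponential population (§6). Consequences and limitations are taken up in §7.

## 2 Weights as finite populations

There are $n\ge2$ constraints. A winner-loser pair is identified with its vector $d$ of score differences, winner minus loser. Scores are divided by the largest absolute difference $d_{\max}$, so that $d\in[-1,1]^n$. A *data set* is a finite set of pairs with positive frequencies $\pi(d)$ summing to 1, the smallest being $\pi_{\min}$. It has *margin at least $A$* if some probability vector $\mu$ satisfies $\mu\cdot d\ge A$ for every pair.

The learner holds $X_i$ copies ("micro-constraints") of constraint $i$, each of weight $\zeta>0$. Initially all the $X_i$ are equal and positive. We write $X(I)=\sum_{i\in I}X_i$, and $|X|$ for the whole population. On each trial a pair $d$ is drawn independently from $\pi$, and the learner errs with probability
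$$\frac1{1+\exp(\zeta\,X\cdot d)}. \tag{1}$$

An error triggers a *breeding step*. Each copy of constraint $i$ is independently replaced by $\lfloor\alpha^{d_i}\rfloor$ or $\lfloor\alpha^{d_i}\rfloor+1$ copies, with mean $\alpha^{d_i}$. The resulting population is called $Y$. Throughout,
$$\alpha=1+\epsilon=e^\eta,\qquad 0<\epsilon\le1 .$$
Thus a copy has at most two offspring. The number of its offspring differs from 1 with probability at most $\epsilon$, and has variance at most $\epsilon$. Because of the scaling, our $\alpha$ is the $d_{\max}$-th power of Moreton's. The learning rates that he optimizes over in his §4.1 give $\alpha\le e^{1/2}$, and so are covered.

Any trial may be followed by a *control step*, which replaces each micro-constraint by some number of copies of itself. Control is *blind* if these numbers are exchangeable given the past. Doing nothing is blind, as are both of Moreton's remedies for population growth. One is random decay. The other is the *fixed-size rule*, which we specify as follows.

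- The population starts at size $N$, a multiple of $n$.
- If $|Y|>N$, a uniformly random set of $|Y|-N$ members is deleted.
- If $0<|Y|<N$, then $N-|Y|$ members are drawn uniformly with replacement and duplicated.

Under this rule there are never more than $2N$ micro-constraints, even between breeding and control.

A population is *$\gamma$-correct* if $X\cdot d>\gamma|X|$ for every pair, and *correct* if it is $0$-correct. A population that is not correct performs at or below chance on some pair.

For any $\gamma\in[0,A)$ and small enough $\epsilon$, real-valued Winnow-MaxEnt almost surely becomes $\gamma$-correct. Its total weight grows exponentially in the number of errors (Moreton, 2019, Proposition 1). If it never became $\gamma$-correct, then by (1) and the Borel–Cantelli lemma all but finitely many errors would have relative gap below $(A+\gamma)/2$. That contradicts his Proposition 3.

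Two standard inequalities are used below.

- *Ville's inequality.* A nonnegative supermartingale ever reaches $K$ times its initial value with probability at most $1/K$.
- *The Chernoff bound.* Let a variable of mean $M$ be hypergeometric, or a sum of independent $[0,1]$-valued variables. For $0<x\le1$, the probabilities that it exceeds $(1+x)M$ and that it falls below $(1-x)M$ are each at most $e^{-x^2M/3}$ (Hoeffding, 1963).

## 3 The critical exponent

For $0\le\gamma<A<1$, put
$$m=\frac{A-\gamma}{1-\gamma},\qquad c=\frac{1-A}2,\qquad \rho=\frac2{1+\gamma}. \tag{2}$$
Losing less than mass $m$ of the target $\mu$ leaves a solution of margin greater than $\gamma$. No pair can give the difference $-1$ to more than mass $c$ of the target. The worst data will accordingly destroy the target in batches of mass $c$.

Write $m/c=k-1+f$, with $k$ a positive integer and $0<f\le1$, and define
$$H=\rho^{k-1}\bigl(1+(\rho-1)f\bigr),\qquad \lambda^*(A,\gamma)=\frac H{H-1}. \tag{3}$$
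Both are continuous in $\gamma$ and exceed 1.

One batch suffices ($k=1$) exactly when $A-\gamma\le(1-A)^2/(1+A)$. In that case
$$\lambda^*=\frac{(1+A)(1-\gamma)}{2(A-\gamma)}. \tag{4}$$
This covers every $\gamma$ when $A\le1/3$. Such margins are commonplace: with binary constraints, two pairs requiring $w_1>w_2>0$ already limit the margin to $1/3$. Some values for $\gamma=0$ are:

| $A$ | 3/5 | 1/2 | 1/3 | 1/9 | 1/21 |
|---|---|---|---|---|---|
| $\lambda^*(A,0)$ | 8/7 | 4/3 | 2 | 5 | 11 |

## 4 Failure below the critical size

### 4.1 Consequences of the breeding rule

Blind control may be very noisy, so the population need not stay near the real-valued trajectory. We work instead with quantities that such noise cannot increase on average. For disjoint sets $I,B$ of constraints, the *share of $I$ against $B$* is $X(I)/(X(I)+X(B))$, taken to be 0 when $X(I)=0$.

**Proposition 1.** *Let $u$ and $u'$ be the share of $I$ against $B$ before and after one step, and let $b,q\in[-1,1]$.*

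*(i) If the step is blind control, or breeding on a pair with $d_i=b$ on $B$ and $d_i\le b$ on $I$, then $\mathbb Eu'\le u$.*

*(ii) If the step is breeding on a pair with $d_i=b$ on $B$ and $d_i\le q$ on $I$, and $u\le\delta\le1/2$, then $\mathbb Eu'\le\alpha^{q-b+18\delta}u$.*

*Proof.* An offspring number can be generated as $\lfloor\alpha^{d_i}+\xi\rfloor$ with $\xi$ uniform on $[0,1)$, so raising $d_i$ on $I$ can only raise $u'$. We may therefore assume equality in the hypotheses on $I$. We may also assume $X(I)\ge1$.

In (i), the parents in $I\cup B$ now have exchangeable offspring numbers. Each has the same expected fraction of their joint offspring (zero if there are none), and these fractions sum to at most 1. This gives the claim.

In (ii), let $r=X(B)$. Then $1/(r+1)\le u\le\delta$, so $r\ge1$. Put $Z=\alpha^qX(I)+Y(B)$. The share is concave in $Y(I)$, which is independent of $Y(B)$, so
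$$\mathbb Eu'\le\alpha^qX(I)\,\mathbb E[1/Z]. \tag{5}$$

The variable $Z$ is a constant plus $r$ independent Bernoulli variables with a common parameter $p$, where $p(1-p)\le\epsilon$. Let $Z_1$ be $Z$ with the first of them set to zero. Then
$$\mathbb EZ\;\mathbb E[1/Z]-1=-\operatorname{Cov}(Z,1/Z)=rp(1-p)\,\mathbb E\frac1{Z_1(Z_1+1)}. \tag{6}$$

Each of the other $r-1$ parents in $B$ leaves offspring with probability at least $1/2$, and $\alpha^qX(I)\ge1/2$. So $Z_1$ stochastically dominates $W+\frac12$, where $W$ is Binomial$(r-1,\frac12)$. We have
$$(W+\tfrac12)(W+\tfrac32)\ge\tfrac38(W+1)(W+2)$$
and
$$\mathbb E\frac1{(W+1)(W+2)}=\frac{2^{-(r-1)}}{r(r+1)}\sum_{w=0}^{r-1}\binom{r+1}{w+2}\le\frac4{r(r+1)}.$$
Hence (6) is at most $\frac{32}3\epsilon\delta$. This is at most $16\eta\delta$, since $\epsilon\le\eta/\log2$.

With $\omega=\alpha^{q-b}$, Inequality 5 now gives
$$\mathbb Eu'\le\alpha^{16\delta}\frac{\omega u}{\omega u+1-u}\le\alpha^{16\delta}\omega^{1-u}u\le\alpha^{q-b+18\delta}u .$$
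The middle step is the weighted arithmetic–geometric mean inequality. □

### 4.2 Data that destroy their own solution

**Proposition 2.** *Fix $0\le\gamma<A<1$ and $\lambda<\lambda^*(A,\gamma)$. There is a $\kappa>0$ such that, for all large $n$, some data set on $n$ constraints has the following properties.*

*(i) It has margin at least $A$, and consists of $k+1$ pairs whose frequencies do not depend on $n$.*

*(ii) For any $\epsilon\in(0,1]$, any $\zeta>0$, and any blind control, the probability that the population ever becomes $\gamma$-correct without having exceeded $n^\lambda$ members is at most $2kn^{-\kappa}$. This remains true if $\epsilon$ and $\zeta$ are chosen anew before every trial.*

*Proof.* **The data.** Let $q_j=1$ for $j<k$, and $q_k=\gamma+(1-\gamma)f$. Define $R_0=1$ and
$$\lambda^*-R_j=\frac{1+q_j}{1+\gamma}\,(\lambda^*-R_{j-1}),\qquad 1\le j\le k .$$
The $k$ multipliers exceed 1, their product is $H$, and $H(\lambda^*-1)=\lambda^*$. Therefore $1=R_0>R_1>\dots>R_k=0$. Rearranging the recursion gives
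$$R_{j-1}+(R_{j-1}-R_j)\frac{1+\gamma}{q_j-\gamma}=\lambda^*. \tag{7}$$

The constraints are $v_1,\dots,v_k$, together with blocks $B_0,\dots,B_k$. For $j\ge1$, block $B_j$ has $\lceil n^{R_j}\rceil$ members, so $B_k$ is a single constraint. Block $B_0$ contains the remaining $n-o(n)$ constraints.

Let $K=k+28$, let $\kappa<1/K$ be a positive constant to be chosen below, and put $b_j=\gamma-(k+1-j)\kappa$. The pairs are as follows, and the frequency of $P_j$ is proportional to $\kappa^j$.

| Pair | $v_j$ | $v_l$, $l\ne j$ | $B_l$, $l<j$ | $B_l$, $l\ge j$ |
|---|---|---|---|---|
| $P_j$, $j\le k$ | $-1$ | $1$ | $b_j$ | $q_j$ |
| $P_j$, $j=k+1$ | (none) | $1$ | $b_{k+1}=\gamma$ | (none) |

Let $\mu$ give mass $c$ to each of $v_1,\dots,v_{k-1}$, mass $fc$ to $v_k$, and mass $1-m$ to $B_k$. Note that $(1-m)(1-\gamma)=2c$. The quantity $1-\mu\cdot P_j$ equals

- $2c$ for $j<k$,
- $2fc+(1-m)(1-\gamma)(1-f)$ for $j=k$,
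- $(1-m)(1-\gamma)$ for $j=k+1$.

Each of these is $1-A$, which proves (i).

**Which errors occur.** Fix $j\le k$, and put
$$B=B_{j-1},\qquad I=\{v_j,\dots,v_k\}\cup B_j\cup\dots\cup B_k .$$
Let $U$ be the share of $I$ against $B$, and let $V\le U$ be the share of $\{v_j\}$ against $B$. Initially $U=\Theta(n^{R_j-R_{j-1}})$ and $V=\Theta(n^{-R_{j-1}})$. Let $\sigma_j$ be the first step, of breeding or control, after which $U>\kappa/3$.

Before $\sigma_j$ we have $2X(I)\le\kappa X(B)$. For $l>j$, the vector $P_l-P_j$ is zero on $v_1,\dots,v_{j-1}$, at least $\kappa$ on $B_0,\dots,B_{j-1}$, and at least $-2$ on $I$. Hence
$$X\cdot(P_l-P_j)\ge\kappa X(B)-2X(I)\ge0 .$$
By (1), the learner is no more likely to err when shown $P_l$ than when shown $P_j$, whatever $\zeta$ is.

Call an error *counted* if it occurs on one of $P_j,\dots,P_{k+1}$. Given that a trial before $\sigma_j$ produces a counted error, the probability that the pair is not $P_j$ is at most
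$$\frac{\sum_{l>j}\kappa^l}{\sum_{l\ge j}\kappa^l}\le\kappa. \tag{8}$$

**The race.** On each of $P_1,\dots,P_{j-1}$, block $B$ has difference 1. By Proposition 1(i), uncounted errors and control steps increase neither $U$ nor $V$ in expectation.

For counted errors we use Proposition 1(ii) with $\delta=\kappa/3$. An error on $P_j$ multiplies the share, in expectation, by at most $\alpha^{z+6\kappa}$. Here $z=q_j-b_j$ for $U$, and $z=-1-b_j$ for $V$. For any other counted error the factor is at most $\alpha^{2+6\kappa}$. Since $z\ge-2$ and $\alpha^4-1\le22\eta$, Inequality 8 bounds the overall factor by
$$\alpha^{z+6\kappa}\bigl(1+\kappa(\alpha^4-1)\bigr)\le\alpha^{z+28\kappa}.$$

Let $t$ be the sum of the values of $\eta$ over the counted errors so far. Since $b_j\ge\gamma-k\kappa$, the processes
$$U\,e^{-(q_j-\gamma+K\kappa)t}\qquad\text{and}\qquad V\,e^{(1+\gamma-K\kappa)t},$$
stopped at $\sigma_j$, are nonnegative supermartingales. With probability at least $1-2n^{-\kappa}$, neither ever reaches $n^\kappa$ times its initial value.

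Suppose this event occurs and $\sigma_j<\infty$. At $\sigma_j$ we have $U>\kappa/3$, so the first process gives
$$t\ge\frac{R_{j-1}-R_j-\kappa}{q_j-\gamma+K\kappa}\log n-O(1).$$
The second then gives $V=O(n^{-\lambda_j})$ at $\sigma_j$, where
$$\lambda_j=R_{j-1}-\kappa+(R_{j-1}-R_j-\kappa)\frac{1+\gamma-K\kappa}{q_j-\gamma+K\kappa}.$$
The implied constants depend only on $A$, $\gamma$ and $\kappa$.

By (7), $\lambda_j\to\lambda^*$ as $\kappa\to0$. Choose $\kappa$ so that $\lambda_j>\lambda$ for every $j$. One surviving copy of $v_j$ in a population of at most $n^\lambda$ would make $V\ge n^{-\lambda}$. So for large $n$, with probability at least $1-2kn^{-\kappa}$, the following holds for every $j$:

> (∗) If $\sigma_j$ is finite and the population then has at most $n^\lambda$ members, then $v_j$ is extinct at $\sigma_j$.

**Conclusion.** Suppose the population becomes $\gamma$-correct without having exceeded $n^\lambda$. Since $X\cdot P_{k+1}>\gamma|X|$, some $v_j$ survives. Take the least such $j$. Because $v_1,\dots,v_{j-1}$ are extinct,
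$$0<X\cdot P_j-\gamma|X|\le X(I)-\kappa X(B).$$
Thus $U>\kappa/3$, and $\sigma_j$ has occurred by now. Extinction is permanent, so $v_j$ was alive at $\sigma_j$, and (∗) fails. □

The failure is not one of representation. The target $\mu$ uses only $k+1$ constraints, so rounding a large multiple of it gives a $\gamma$-correct population whose size does not depend on $n$. If $A$ and $\gamma$ are rational, $\kappa$ can be taken rational too. The scores are then rescaled integer violation counts, bounded independently of $n$.

When $\gamma=0$ and $A\le1/3$, it does not help to let the population grow freely. In that case $k=1$, and breeding never enlarges $B_0$. With no control, or with decay, a surviving copy of $v_1$ therefore makes $V$ at least the reciprocal of the initial population. So the same proof shows that an *initial* population of at most $n^\lambda$ fails, however large it later becomes.

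## 5 Convergence above the critical size

The upper bound does not try to prevent extinction. It shows that learning is finished before mass $m$ of the target can be lost.

### 5.1 How fast the target can be lost

The following deterministic statement refines Littlestone's potential argument, which follows the $\mu$-average of the logarithmic weights. Here $y_i$ plays the part of a logarithmic weight. Driving it to zero is treated as a job that grows longer the more it is postponed. The problem thus resembles minimizing total completion time on parallel machines (McNaughton, 1959).

**Proposition 3.** *Let $0\le g<A<1$, and form $m,c,\rho,k,f,H$ as in §3 with $g$ in place of $\gamma$. Let $\mu$ be a probability vector. For $0\le t\le t_1$, let $d(t)\in[-1,1]^n$ be piecewise constant with $\mu\cdot d(t)\ge A$. Given $y_0>0$, put*
$$y_i(t)=y_0+\int_0^t\bigl(d_i(t')-g\bigr)\,dt' .$$
*Say that $i$ is lost when $y_i$ first reaches 0. Suppose that each $y_i$ stays at most $h$ until $i$ is lost, where $h<Hy_0$. Then the constraints lost by time $t_1$ have $\mu$-mass less than $m$.*

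*Proof.* Suppose otherwise. Lay the constraints along $(0,1]$ as right-closed intervals of lengths $\mu_i$, in the order in which they are lost, with those never lost at the end. For $s\in(0,1]$, let $y_s$ and $\tau(s)$ be the trajectory and loss time of the constraint at $s$. Then $\tau$ is nondecreasing, and $\tau(m)\le t_1$.

Put $z(t)=y_0+(1-g)t$ and $e_s(t)=z(t)-y_s(t)$. Each $e_s$ starts at 0 and has slope $1-d_s\in[0,2]$. Moreover,
$$e_s(\tau(s))=z(\tau(s))\ \ \text{for } s\le m,\qquad \int_0^1e_s(t)\,ds\le(1-A)t=2ct. \tag{9}$$

For $0\le r\le m$, define
$$\Phi(r)=(1-m)y_0+\int_0^rz(\tau(s))\,ds .$$
We use the identities $(1-m)(1-g)=2c$ and $(1-m)(\rho-1)=\rho c$.

First, $y_s$ falls at rate at most $1+g$. So $\tau(s)\ge y_0/(1+g)$ and $z(\tau(s))\ge\rho y_0$, which gives
$$\Phi(fc)\ge(1-m)\bigl(1+(\rho-1)f\bigr)y_0. \tag{10}$$

Next, let $c<r\le m$ and $t=\tau(r-c)$. For $s\le r-c$ we have $e_s(t)\ge z(\tau(s))$. For $r-c<s\le r$, the bound on the slope gives $e_s(t)\ge z(\tau(s))-2(\tau(s)-t)$. For $s>r$ we have $e_s(t)\ge0$. On substituting these into (9), the terms $2ct$ cancel, leaving
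$$\Phi(r)-(1-m)y_0\le2\int_{r-c}^r\tau(s)\,ds=\frac2{1-g}\bigl(\Phi(r)-\Phi(r-c)-cy_0\bigr).$$
The terms in $y_0$ also cancel, and we obtain $\Phi(r)\ge\rho\,\Phi(r-c)$. Applying this $k-1$ times and using (10),
$$\Phi(m)\ge(1-m)Hy_0. \tag{11}$$

Finally, take $t=\tau(m)$. No constraint at $s>m$ has been lost before $t$, so $e_s(t)\ge z(t)-h$ there. By (9),
$$\Phi(m)-(1-m)y_0+(1-m)\bigl(z(t)-h\bigr)\le2ct .$$
This simplifies to $\Phi(m)\le(1-m)h$. Together with (11) it gives $h\ge Hy_0$, a contradiction. □

### 5.2 Performance of the fixed-size rule

**Proposition 4.** *Let $0\le\gamma<\gamma+\delta<A<1$, let $L\ge1$, and let $N>L\,n^{\lambda^*(A,\gamma+\delta)}$ be a multiple of $n$. Run the fixed-size rule with $\eta=\delta/8$ on a data set of margin at least $A$, and put $T=\lceil32\delta^{-2}\log N\rceil$. Then the population becomes $\gamma$-correct before the $T$-th error, except with probability at most*
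$$T\left(\frac{2e^{-\zeta N\delta/4}}{\pi_{\min}}+(2n+1)\,e^{-\eta^4L/96}\right). \tag{12}$$

*Proof.* Consider a population $X$ of size $N$ that is not $\gamma$-correct. Another error almost surely occurs. Let $d$ be its pair, and $X'$ the population after breeding and control. Call the error *regular* if
$$\log(X_i'/X_i)\ge\eta\,(d_i-\gamma-3\delta/4)\quad\text{whenever }X_i\ge L. \tag{13}$$
We first bound the probability that it is not.

Some pair has harmony gap at most $\zeta N\gamma$, and so produces an error with probability at least $\frac12\pi_{\min}e^{-\zeta N\gamma}$ per trial. The pairs with $X\cdot d>(\gamma+\delta/4)N$ together do so with probability at most $e^{-\zeta N(\gamma+\delta/4)}$. Hence, except with probability $2e^{-\zeta N\delta/4}/\pi_{\min}$, the next error has $X\cdot d\le(\gamma+\delta/4)N$. For such a pair, $e^{\eta d_i}\le1+\eta d_i+\eta^2$ gives
$$\mathbb E|Y|\le N\exp\bigl(\eta(\gamma+\delta/4)+\eta^2\bigr).$$

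Now require, for all $i$ with $X_i\ge L$,
$$|Y|\le e^{\eta^2}\mathbb E|Y|,\qquad Y_i\ge e^{-\eta^2}\alpha^{d_i}X_i,\qquad X_i'\ge e^{-\eta^2}\frac{NY_i}{|Y|}.$$
Each of these at most $2n+1$ inequalities compares a variable with its conditional mean. That mean is at least $L/8$, given the preceding inequalities. By the Chernoff bound with $x=\eta^2/2$, each fails with probability at most $e^{-\eta^4L/96}$. Together they imply (13), since $4\eta^2=\eta\delta/2$. So the parenthesis in (12) bounds the probability of an irregular error.

It remains to show that the first $T$ errors cannot all be regular errors of populations that are not $\gamma$-correct. Suppose they are. In Proposition 3, let each error last for time $\eta$, and take
$$g=\gamma+\delta,\qquad y_0=\log\frac N{nL},\qquad h=\log\frac NL .$$
The hypothesis on $N$ gives $y_0>0$ and $h<Hy_0$.

By induction using (13), a constraint that has not been lost when error number $t$ begins has $X_i\ge L$ at that moment, and after the error it satisfies
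$$y_i(\eta t)+\eta\delta t/4\le\log(X_i/L)\le h. \tag{14}$$
Since $y_i$ is linear during each error, it stays at most $h$ until $i$ is lost. Proposition 3 therefore applies, and some constraint has not been lost after $T$ errors. For that constraint, (14) gives $\eta\delta T/4<\log N$, contrary to the choice of $T$. □

**Proposition 5.** *Fix $0\le\gamma<A<1$ and $\lambda>\lambda^*(A,\gamma)$. There are constants $\epsilon\in(0,1]$ and $K'$ with the following property. Run the fixed-size rule with $N=n\lfloor n^{\lambda-1}\rfloor$ on any data set of margin at least $A$, with $\zeta N\ge K'\log(n/\pi_{\min})$. Then, with probability $1-o(1)$ as $n\to\infty$, the population becomes $\gamma$-correct within $K'\log n$ errors.*

*Proof.* By continuity there are $\delta\in(0,A-\gamma)$ and $\beta>0$ with $\lambda^*(A,\gamma+\delta)+\beta<\lambda$. Apply Proposition 4 with $L=n^\beta$. Then $T=O(\log n)$, and if $K'\ge4/\delta$, the bound (12) is $O(\log n/n)$. □

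Propositions 2 and 5 together show that $\lambda^*$ is the exact exponent. No other blind control scheme, and no schedule of learning rates in $(0,1]$, improves on it.

## 6 Beyond fixed margins: strict rankings of binary constraints

The example in §4.2 uses graded scores and large blocks of constraints that tie on the data. Extinction does not depend on either feature.

Call a data set *strictly ranked* if its differences lie in $\{-1,0,1\}$ and the constraints can be ordered so that, in every pair, the highest nonzero entry is $+1$. These are the data generated by Optimality Theory with binary constraints (Prince and Smolensky, 1993). Giving the constraints $1,2,4,\dots$ copies, from the bottom up, yields a correct population of $2^n-1$ members and a margin of at least $2^{-n}$. Finding a correct population by breeding can take exponentially more than that.

The construction uses chains of inequalities of the kind long used to force large weights in threshold logic (Muroga, 1971). Let $F_{-1}=0$, $F_0=1$, and $F_j=F_{j-1}+F_{j-2}$. In this section, correctness is assessed between trials.

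**Proposition 6.** *Under the fixed-size rule:*

*(i) For $n=400(\ell+1)+1$ there is a strictly ranked data set of fewer than $n$ equally frequent pairs, each with at most four nonzero entries, on which the population ever becomes correct with probability $o(1)$ as $\ell\to\infty$. This holds uniformly over all $\epsilon\in(0,1]$, $\zeta>0$ and $N\le\exp(F_\ell/100)=2^{2^{\Omega(n)}}$.*

*(ii) With $N=n^{5\cdot2^n}=2^{2^{O(n)}}$, a suitable $\epsilon$, and $\zeta$ large enough in terms of $n$ and $\pi_{\min}$, the population becomes correct with probability $1-o(1)$ on every strictly ranked data set.*

*Proof.* For (ii), apply Proposition 4 with $A=2^{-n}$, $\gamma=0$, $\delta=A/2$ and $L=n^{2/A}$. Equation 4 gives $\lambda^*(A,A/2)\le2/A$, so $N$ is large enough. Here $T=O(8^n\log n)$ and $\eta^4L$ is doubly exponential, so (12) tends to zero for large enough $\zeta$. We turn to (i).

**The data.** There is one constraint $v$, and there are 200 disjoint *modules*. Each module has constraints $x_0,\dots,x_\ell,y_0,\dots,y_\ell$. We use the name of a constraint for its number of copies, and specify a pair by the inequality $X\cdot d>0$. Each module has the pairs
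$$x_j>x_{j-1}+x_{j-2}+v,\qquad y_{j-1}+y_{j-2}>y_j+v\qquad(1\le j\le\ell), \tag{15}$$
with terms of index $-1$ omitted, and the pair
$$x_0>y_0+y_1+v. \tag{16}$$
There is one further pair, $v>0$. The data are strictly ranked by $x_\ell\gg\dots\gg x_0\gg y_0\gg\dots\gg y_\ell\gg v$. Each module constraint occurs in at most four pairs.

Call a module *solved* if all its inequalities hold. In a solved module, induction gives $x_j\ge F_jx_0>F_j(y_0+y_1)$, and $y_j\le F_{j-1}(y_0+y_1)$ for $j\ge1$. In particular no module can be solved if $N<F_\ell$. We may therefore assume $N\ge F_\ell$, so that $N\to\infty$ and $n=O(\log N)$.

Let $S=\sum_{j=0}^\ell F_j$. For $j\ge2$ we have $F_j/F_{j-1}\ge3/2$. So for large $\ell$, a solved module with no extinct constraint satisfies
$$\sum_{j=0}^\ell F_j\log(x_j/y_j)\ge(S-2)\log\tfrac32\ge S/3. \tag{17}$$

**A stopping rule.** Let $s_i$ be the sum of $d_i$ over the errors so far, and $G$ the product of $N/|Y|$ over the control steps so far. After any step, write the number of copies of constraint $i$ as
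$$\frac Nn\,G\,\alpha^{s_i}M_i .$$
Each $M_i$ is a nonnegative martingale starting at 1.

Put $T=\lceil2\log N/\eta\rceil$. For large $\ell$,
$$2\log N\le\eta T\le2\log N+1\le S/30 .$$
Follow the process through $T$ errors and their control steps, but *stop early* after any step at which one of the following happens:

- (a) $M_i\notin[0.9,1.1]$ for some module constraint $i$;
- (b) $M_v>N^{1/10}$;
- (c) some module constraint has occurred in more than $T/10$ errors, or the pair $v>0$ has caused more than $T/10$ errors.

**No module is solved in the meantime.** In a given module, the sum $\sum_jF_j(s_{x_j}-s_{y_j})$ is unchanged by errors on (15), because of the Fibonacci recursion. An error on (16) increases it by 3. So, unless the process has stopped early,
$$\sum_jF_j\log(x_j/y_j)\le3\eta T+S\log\tfrac{11}9<S/3 .$$
By (17), no module is solved.

**Early stopping is unlikely.** While no module is solved, at least 200 pairs have error probability at least $1/2$. Each pair is then the source of the next error with probability at most $1/100$. Every count in (c) is thus dominated by a Binomial$(T,1/25)$ variable. By the Chernoff bound, (c) causes a stop with probability at most $ne^{-T/75}\le nN^{-2/75}=o(1)$.

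By Ville's inequality, (b) causes a stop with probability at most $N^{-1/10}$.

For (a), note that until the process stops, no constraint outnumbers a module constraint by a factor greater than $N^{1/10}\alpha^{T/5}/0.9\le2\sqrt N$. Between trials, every module constraint therefore has at least $\sqrt N/(2n)$ copies. A breeding step that does not cause a stop leaves it at least a third of these. So before every step it has at least $L=\sqrt N/(6n)$ copies.

In a breeding step, $\operatorname{Var}Y_i\le\epsilon X_i$ and $\mathbb EY_i\ge X_i/2$, given the pair. The increment of $M_i$ thus has variance $O(\epsilon/L)$.

In a control step, put $D=\bigl||Y|-N\bigr|$. The number of copies of $i$ deleted or duplicated is hypergeometric or binomial, with variance at most $DY_i/|Y|$. The new count has mean $NY_i/|Y|$, and $|Y|\le2N$. So the increment of $M_i$ has conditional variance $O(D/(NL))$. Since $\mathbb ED\le\epsilon N$, this is also $O(\epsilon/L)$ on average.

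The stopped martingale $M_i$ consequently has variance $O(\epsilon T/L)=O(\log N/L)$. By Chebyshev's inequality and a union bound, (a) causes a stop with probability $O(n^2\log N/\sqrt N)=o(1)$.

**Conclusion.** With probability $1-o(1)$, the process completes $T$ errors without stopping early, and is not correct at any point along the way. Every error demotes $v$, except for the at most $T/10$ errors on $v>0$. So at the end $s_v\le-0.8T$, whereas $s_i\ge-0.1T$ for any module constraint $i$. Hence
$$X_v\le X_i\,\frac{N^{1/10}}{0.9}\,\alpha^{-0.7T}\le\frac{N^{1+0.1-1.4}}{0.9}<1 .$$
The constraint $v$ is extinct, and the pair $v>0$ is at chance from then on. □

The constants in this example were chosen to keep the proof short, and are far from optimal.

## 7 Discussion

Winnow is attractive for phonology because irrelevant constraints cost it few errors. Implementing it by breeding preserves this advantage, but adds a worst-case cost in population size. At margin $A\le1/3$ that cost is $n^{(1+A)/(2A)+o(1)}$ for correctness alone. By Equation 4, the exponent grows without bound as the required margin approaches $A$. Hence no single polynomial in $n$ allows a mutation-free breeder to approach the best margin as closely as the real-valued algorithm does.

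In both examples the data are free of noise and sampled from a fixed distribution, and all the necessary constraints are present at the start. The difficulty is that a needed constraint is penalized on errors that persist until other constraints have slowly gained weight. These are worst-case constructions, and they do not show how often natural languages have this structure. Proposition 5, for its part, concerns reaching a good grammar and says nothing about keeping it indefinitely.

The results are about reproduction with selection, which is the part of Moreton's model that his convergence proof addresses. They do not bound the full model, in which mutation and recombination can restore a lost constraint. They do show what mutation would have to accomplish. When $k=1$, a step that turns micro-constraints into members of $B_0$ can increase neither $U$ nor $V$, so Proposition 2 survives any amount of such mutation. Within the given constraint set, only mutation into $v_1$ or $B_1$ can help.

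This bears on Moreton's hypothesis that patterns depending only on preexisting constraints are learned less abruptly than patterns requiring new ones. Below the critical population size, a preexisting constraint may be gone by the time it is needed, and would then have to be induced like any other. Tests of the hypothesis should therefore take account of whether the relevant constraints were penalized at an earlier stage of learning.

## References

Celis, L. E., P. M. Krafft, and N. K. Vishnoi (2017). A distributed learning dynamics in social groups. In *Proceedings of the ACM Symposium on Principles of Distributed Computing*. arXiv:1705.03414.

Harik, G., E. Cantú-Paz, D. E. Goldberg, and B. L. Miller (1999). The gambler's ruin problem, genetic algorithms, and the sizing of populations. *Evolutionary Computation 7*(3), 231–253.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*(301), 13–30.

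Lazarsfeld, J. and D. Alistarh (2023). Simple opinion dynamics for no-regret learning. arXiv:2306.08670.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning 2*, 285–318.

McNaughton, R. (1959). Scheduling with deadlines and loss functions. *Management Science 6*(1), 1–12.

Moreton, E. (2019). Constraint breeding during on-line incremental learning. *Proceedings of the Society for Computation in Linguistics 2*, 69–80.

Moreton, E. (2020). Evolving constraints and rules in Harmonic Grammar. *Proceedings of the Society for Computation in Linguistics 3*.

Muroga, S. (1971). *Threshold logic and its applications*. New York: Wiley.

Prince, A. and P. Smolensky (1993). *Optimality Theory: constraint interaction in generative grammar*. Technical report, Rutgers University.

Schlisselberg, O., U. Sherman, T. Koren, and Y. Mansour (2025). The hidden cost of approximation in online mirror descent. arXiv:2511.22283.
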